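\documentclass[12pt,twoside]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{Remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\numberwithin{equation}{section}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sh}{\mathsf{h}}
\newcommand{\st}{\mathsf{t}}
\newcommand{\dv}{\operatorname{div}}

\title[Failure of smooth KAM theory for mean field games]
{Failure of smooth KAM theory for supersonic stationary mean field games in dimension three and higher}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

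\begin{abstract}
We study the stationary first-order mean field game on $\T^d$, $d\ge3$, with a coupling $g$ such that $g'<0$ and $3g'(1)+g''(1)\neq0$. When the momentum $P$ is supersonic, that is $|P|^2>-g'(1)$, the persistence of the uniform state under a small potential is a small divisor problem. We show that the expected $C^\infty$ KAM theorem is false. Every supersonic momentum has a neighbourhood in which, for suitable potentials arbitrarily small in $C^\infty$, only a set of momenta of small measure admits a smooth solution close to the uniform state in a fixed Sobolev norm. The obstruction is a closed sound ray along which the frequency grows exponentially. It is created by the mechanism of Arnold diffusion.
\end{abstract}

\maketitle

{\bf Keywords:} Mean field games, vanishing potential, KAM theory, quasilinear wave equations, Arnold diffusion

{\bf Mathematics Subject Classification numbers:} 35Q89, 37K55, 35L72, 37J40

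\section{Introduction}
Mean field games were proposed by Lasry and Lions \cite{LL} and by Huang, Malham\'e and Caines \cite{HMC} as a model for equilibria of large populations. We are concerned with the stationary first-order system on $\T^d=\R^d/\Z^d$,
\[
\left\{
\begin{array}{rcl}
\frac12|P+Du|^2+V(x)&=&g(m)+\bar H,\\[2pt]
\dv\big(m(P+Du)\big)&=&0.
\end{array}
\right.\leqno{(E)_{P,V}}
\]
The data are the momentum $P\in\R^d$, the potential $V$ and the coupling $g\in C^\infty(0,\infty)$. One looks for a function $u$ of mean zero, a probability density $m>0$ and a constant $\bar H$. For $V=0$ there is the uniform state $(u,m,\bar H)=(0,1,\frac12|P|^2-g(1))$.

For $d=1$, Gomes, Nurbekyan and Prazeres \cite{GNP} solved the system explicitly. Cai, Qi, Tan and Su \cite{CQTS} then proved that the solutions tend to the uniform state as the potential vanishes, for increasing couplings and for a class of decreasing ones. They proposed to extend this to higher dimension by KAM or weak KAM theory.

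To see where the difficulty lies, linearize at the uniform state and eliminate $m$. The resulting operator has symbol $g'(1)|l|^2+(P\cdot l)^2$. If $g'(1)>0$ it is elliptic and the implicit function theorem applies; see \cite{Ev,CG} for non-perturbative results with increasing $g$. From now on we assume
\begin{equation}\label{hyp}
g'<0,\qquad 3g'(1)+g''(1)\ne0,
\end{equation}
and put $c_*=\sqrt{-g'(1)}$. Examples are $g=-\log m$ and $g=-m^\gamma$ with $\gamma>0$. In terms of the function $h(m)=j^2/(2m^2)-g(m)$ of \cite{CQTS}, the second condition says that $h''(1)\ne0$ at the critical current $j=c_*$.

The system now describes a steady potential flow of a gas with sound speed $c_*$. For $|P|<c_*$ it is still elliptic. For \emph{supersonic} momenta, $|P|>c_*$, it is a quasilinear wave equation on the torus with the small divisors $c_*^2|l|^2-(P\cdot l)^2$. These satisfy a Diophantine bound for almost every $P$, and then the perturbation series exists to all orders. A KAM theorem would assert that a small $C^\infty$ potential admits a small $C^\infty$ solution for all $P$ outside a set of small measure. Our main result is that for $d\ge3$ the opposite can happen.

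\begin{theorem}\label{main}
Let $d\ge3$ and assume \eqref{hyp}. There are $k_0\in\mathbb N$ and $a>0$, depending only on $d$, such that every $P_0$ with $|P_0|>c_*$ has a neighbourhood $\cO$ and constants $C,\delta_0>0$ with the following property. For every $\delta\in(0,\delta_0)$ and every neighbourhood $\mathcal U$ of $0$ in $C^\infty(\T^d)$, there are $V\in\mathcal U$ and $k\in\mathbb N$ such that
\[
\big|\{P\in\cO:\ (E)_{P,V}\text{ has a solution with }u\in C^k,\ \|u\|_{H^{k_0}}\le\delta\}\big|\le C\delta^a .
\]
\end{theorem}

It follows that the convergence theorem of \cite{CQTS} has no smooth analogue, even for almost every momentum and for potentials that vanish as fast as we please.

\begin{theorem}\label{second}
Let $d\ge3$, assume \eqref{hyp}, and let $\mathcal U_n$ be any neighbourhoods of $0$ in $C^\infty(\T^d)$. There are $V_n\in\mathcal U_n$, with $V_n\to0$ in $C^\infty$, such that the following holds for almost every $P$ with $|P|>c_*$. There is no sequence of $C^\infty$ solutions of $(E)_{P,V_n}$, defined for all large $n$, with $u_n\to0$ in $H^{k_0}$.
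\end{theorem}

\begin{Remark}
The integer $k$ depends on $V$. The theorems do not exclude solutions of lower regularity, or solutions that are not small in $H^{k_0}$. They do not assert that the $V_n$ are multiples of one function, and they say nothing about $d=2$.
\end{Remark}

Persistence theorems are known for semilinear wave equations on tori of any dimension \cite{Bo,BB}, for the Kirchhoff equation, whose principal part does not depend on the space variable \cite{CM}, and for quasilinear problems in two variables such as \cite{IP}. On the negative side, closed characteristics are known to create singularities for linear equations on surfaces \cite{CS,CL}. On a nearly flat two-torus they occur only in resonance tongues, which a KAM scheme discards.

In dimension three we find closed rays with growing frequency for \emph{most} momenta. They lie in the chaotic layer of a resonance. Their construction uses ideas from Arnold diffusion \cite{Ar}, from Mather's acceleration problem \cite{BT,DLS} and from the theory of the separatrix map \cite{Tr}.

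Two further difficulties arise. First, these rays are saddles, so a wave packet leaves them and may come back to interfere with itself. We control the returning waves by making the parameter complex and using subharmonicity. Second, an obstruction for the linearized equation does not by itself exclude solutions of the nonlinear one. We show that if solutions exist on a large enough set of parameters, then they can be differentiated in the parameters, and the derivatives solve the linearized equation.

Section~\ref{small} establishes this differentiability. Section~\ref{linear} contains the linear obstruction, and Section~\ref{rays} constructs the closed rays. The theorems are proved in Section~\ref{final}.

\section{Small solutions of decreasing mean field games}\label{small}
Here $\T$ is any flat $d$-torus with normalized volume, and $\cO$ is a ball whose closure consists of supersonic momenta. We write $\|\cdot\|_k$ for the $H^k$ norm, $H^k_0$ for the functions of mean zero, and $\langle\cdot,\cdot\rangle$ for the bilinear pairing. Let $e_l$ be the real trigonometric basis, and let $\Pi_N$ project onto the modes $0<|l|\le N$. We fix
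\[
\sigma=d+10,\qquad \tau=\sigma+d+1,\qquad q=10\tau,\qquad a=1/(2q).
\]
Finally $k_0=\max\{2q,K(q)\}$, where $K(k)$ is the integer of Lemma~\ref{diff}, which depends only on $k$ and $d$. The number $\delta$ is always small.

\subsection{The linearized operator}
Put $v=P+Du$ and $\hat P=P/|P|$. For $V,u$ small in $H^\sigma$, the first equation of $(E)_{P,V}$ and the condition $\int m=1$ determine $m$ and $\bar H$. The system becomes
\[
\cF(P,V,u):=-|P|^{-1}\dv(mv)=0,
\]
where $\cF$ is smooth from $\R^d\times H^\sigma\times H_0^\sigma$ to $H^{-1}$, with bounded derivatives. Let $[f]$ be the mean of $f$ with weight $-1/g'(m)$. The operators $\cL=\partial_u\cF$ and $\cB=-\partial_V\cF$ are
\[
\cL w=-\dv(ADw)+\frac{[v\cdot Dw]}{|P|}\dv\frac{v}{g'(m)},\qquad
\cB f=\frac1{|P|}\dv\frac{(f-[f])\,v}{g'(m)},
\]
with
\[
A=\frac1{|P|}\Big(m\,\mathrm{Id}+\frac{v\otimes v}{g'(m)}\Big).
\]
The operator $\cL$ is symmetric, and $A$ has Lorentzian signature.

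At $V=u=0$ we have $A=|P|^{-1}\mathrm{Id}-|P|c_*^{-2}\hat P\otimes\hat P$, which decreases strictly with $|P|$. Hence there is $c_0>0$ with the following property. If $(P,V,u)$ moves with velocity $(\hat P,f,w)$, and $\|V\|_\sigma$, $\|u\|_\sigma$, $\|f\|_\infty$, $\|Dw\|_\infty$ are at most $c_0$, then
\begin{equation}\label{mono}
\dot A\le-c_0,\qquad \langle\dot\cL\varphi,\varphi\rangle\le-c_0\|\varphi\|_1^2\quad\text{for real }\varphi\in H_0^1 .
\end{equation}

All potentials below satisfy $\|V\|_{k_0}\le\delta$. A solution is \emph{small} if $\|u\|_{k_0}\le\delta$. The triples $(P,V,u)$ with $P\in\bar\cO$ and $u$ a small solution form a compact subset of $\R^d\times H^\sigma\times H^\sigma$.

Let $N_0=\delta^{-a}$. A small solution is \emph{non-resonant} if, for every $N=2^iN_0$ with $i\ge0$, the operator $G_N=(\Pi_N\cL\Pi_N)^{-1}\Pi_N$ exists and
\begin{equation}\label{nonres}
\|G_N\|_{H^{-1}\to H^1}\le N^{d+1}.
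\end{equation}
Since $w-G_N\cL w=(1-G_N\cL)(1-\Pi_N)w$, the bound \eqref{nonres} at one scale $N$ gives, for $1\le k\le K$ and $w\in H_0^K$,
\begin{equation}\label{gal}
\|G_N\|_{H^{-1}\to H^k}\le CN^{k+d},\qquad \|w-G_N\cL w\|_k\le CN^{k+d+1-K}\|w\|_K .
\end{equation}
In particular, for $K\ge\sigma$,
\begin{equation}\label{basic}
\|w\|_\sigma\le CN^\tau\big(\|\cL w\|_{-1}+N^{-K}\|w\|_K\big).
\end{equation}
At a non-resonant solution, \eqref{basic} holds for all real $N\ge N_0$, and so $\cL$ is injective on $H_0^q$.

\begin{lemma}\label{stab}
Let $u$ be a non-resonant solution for $(P,V)$ and $u'$ a small solution for $(P',V')$. Then
\[
\|u'-u\|_\sigma\le C\big(|P'-P|+\|V'-V\|_\sigma\big)^{8/9}.
\]
In particular $u$ is the only small solution for $(P,V)$.
\end{lemma}

\begin{proof}
Let $x=\|u'-u\|_\sigma\le2\delta$ and $\epsilon=|P'-P|+\|V'-V\|_\sigma$. Taylor's formula gives $\|\cL(u'-u)\|_{-1}\le C(\epsilon+x^2)$. Apply \eqref{basic} with $K=k_0$ and $N^\tau=x^{-1/8}$. We get $x\le Cx^{-1/8}(\epsilon+x^2)$, and the last term can be absorbed.
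\end{proof}

\subsection{Dependence on the parameters}
The next lemma uses the classical description of smoothness by polynomial approximation, due to Calder\'on--Zygmund and Campanato. We recall the Remez inequality: a polynomial of degree $n$ that is bounded by $1$ on a subset of relative measure $\eta$ of an interval is bounded by $(4/\eta)^n$ on the whole interval.

\begin{lemma}\label{diff}
For each $k\ge\sigma$ there are integers $K=K(k)\ge k$ and $\nu=\nu(k)$ with the following property. Let $(P(t),V(t))$ be affine in $t$, with $|\dot P|+\|\dot V\|_\sigma\le B$. Let $E\subset[-1,1]$ be measurable, and for $t\in E$ let $u(t)$ be a non-resonant solution with $\|u(t)\|_K\le B$. For $0<\eta<1$ put
\[
E_\eta=\{t\in E:\ |E\cap[t-\ell,t+\ell]|\ge\eta\ell\ \text{ for all }0<\ell\le1\}.
\]
\begin{itemize}
\item[(i)] $|E\setminus E_\eta|\le C\eta$, with an absolute constant.
\item[(ii)] The restriction of $u$ to $E_\eta$ extends to a curve in $C^k(\R;H_0^k)$ of norm at most $C(k,B,\delta)\eta^{-\nu}$. At $t\in E_\eta$ its derivative $\dot u$ is the derivative of $u$ along $E$. Hence $\cL\dot u=\cB\dot V-\partial_P\cF\,\dot P$.
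\end{itemize}
\end{lemma}

\begin{proof}
Part (i) follows from Vitali's covering lemma. We prove (ii).

\textbf{Step 1.} Fix $t\in E$ and a small $\ell$. For $|s|\le\ell$ with $t+s\in E$, put $w=u(t+s)-u(t)$. If $K\ge10k$, Lemma~\ref{stab} and interpolation give $\|w\|_k\le C\ell^{4/5}\le\ell^{3/4}$.

Choose $N=2^iN_0$ with $N^{k+d+1}\asymp\ell^{-1/5}$, and take $\cL$ and $G_N$ at $t$. Let $R(s,z)$ be the Taylor polynomial of degree $2k$ at the origin of
\[
\cF(P(t+s),V(t+s),u(t)+z)-\cL z .
\]
Then $R=O(|s|+\|z\|_k^2)$ and $\partial_zR=O(|s|+\|z\|_k)$. So the map $z\mapsto-G_NR(s,z)$ preserves the ball $\|z\|_k\le\ell^{3/4}$ and has Lipschitz constant at most $\ell^{1/2}$ there.

If $K$ is large in terms of $k$ and $d$, then \eqref{gal} shows that $w$ is a fixed point of this map up to an error $O(\ell^{k+2})$. Iterating the map $2k+4$ times from $z=0$ produces a polynomial $p_\ell(s)$, of degree at most some $n=n(k)$, with
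\[
\|u(t+s)-u(t)-p_\ell(s)\|_k\le C\ell^{k+2}\qquad(|s|\le\ell,\ t+s\in E).
\]
For the remaining $\ell\le1$ this holds with $p_\ell=0$.

\textbf{Step 2.} Let $t\in E_\eta$. By the Remez inequality, the coefficient of $s^i$ in $p_\ell-p_{\ell/2}$ is $O(\eta^{-n}\ell^{k+2-i})$. Summing over dyadic $\ell$, we obtain a polynomial $T_t$ of degree $k$, with coefficients $O(\eta^{-n})$, such that
\[
\|u(t')-T_t(t')\|_k\le C\eta^{-n}|t'-t|^{k+1}\qquad(t'\in E).
\]
For $t,t'\in E_\eta$, a second use of the Remez inequality gives
\[
\|(T_t-T_{t'})^{(i)}(t)\|_k\le C\eta^{-n-k}|t-t'|^{k+1-i}.
\]
Whitney's extension theorem \cite[Ch.~VI]{St}, whose proof applies to Hilbert-valued functions, now gives (ii).
\end{proof}

We call a solution \emph{good} if it is non-resonant and the equation $\cL w_0=-\partial_P\cF\,\hat P$ has a solution $w_0\in H^q_0$ with $\|w_0\|_\sigma\le\delta^{1/3}$. The use of monotone eigenvalues in the next proof is standard in Nash--Moser schemes \cite{BB}. Here it is applied to all small solutions at once.

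\begin{prop}\label{good}
There is $C_1$ such that, for every $V$ with $\|V\|_{k_0}\le\delta$, the set of $P\in\cO$ that admit a small solution which is not good has measure at most $C_1\delta^a$.
\end{prop}

\begin{proof}
The set is Borel, so it suffices to work on each half-line $P=p\hat P$. For $N=2^iN_0$ put $\ell=N^{-q}$. We construct decreasing sets $E^N$ and numbers $L_N\le\delta^{1/3}$ such that any small solutions $u,u'$ at $p,p'\in E^N$ satisfy
\begin{equation}\label{lip}
\|u'-u\|_\sigma\le L_N\max\{|p'-p|,\ell\}.
\end{equation}
For $N=N_0$ we have $\ell=\sqrt\delta$. We take $L_{N_0}=2\sqrt\delta$, and $E^{N_0}$ is the set of all $p$ that admit a small solution.

Suppose that \eqref{lip} holds. Order the $O(N^d)$ eigenvalues of $\Pi_N\cL\Pi_N$ relative to the $H^1$ scalar product. By \eqref{mono} and the min-max principle, each of them decreases by at least $c_0(p'-p)$ from $(p,u)$ to $(p',u')$ when $p'-p\ge\ell$. So the set of $p$ at which a given eigenvalue can have modulus less than $N^{-d-1}$ has diameter $O(N^{-d-1})$. After removing a set of measure $O(1/N)$, every small solution satisfies \eqref{nonres} at the scale $N$.

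We also remove those $p$ for which there is no $p''\in E^N$ with $\ell\le|p''-p|\le\ell^{9/10}$. Two such points in an interval of length $\ell^{9/10}$ are within $\ell$ of each other, so this costs $O(\ell^{1/10})$. Call the remaining set $E^{2N}$.

Let $p,p'\in E^{2N}$ with $|p'-p|\le\ell$. Take $p''$ as above, with a small solution $u''$, and put
\[
w=u'-u-\frac{p'-p}{p''-p}\,(u''-u).
\]
Taylor's formula and \eqref{lip} give $\|\cL w\|_{-1}\le C\ell^{9/5}$. Then \eqref{basic} with $K=k_0$ gives $\|w\|_\sigma\le C\ell^{17/10}$. Hence \eqref{lip} holds at the scale $2N$ with $L_{2N}=L_N+C\ell^{7/10}$. All the $L_N$ are therefore at most $C\delta^{7/20}\le\delta^{1/3}$.

In total we have removed measure $O(1/N_0)$. On $\bigcap_N E^N$ the small solution is non-resonant, unique and $\delta^{1/3}$-Lipschitz in $p$. By Lemma~\ref{diff} with $k=q$, it is good for almost every $p$ in this set.
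\end{proof}

\section{Mean field games with a horizon}\label{linear}
In this section and the next, $d=3$.

\subsection{Horizons}
Let $U=(\R/T\Z)\times[-1,1]^2$, with coordinates $(y,z,\psi)$. Put $\cH=\{\psi=0\}$ and $\gamma=\{z=\psi=0\}$. A \emph{horizon} of $A$ is a local diffeomorphism $\iota$ from a neighbourhood of $U$ into $\T$ with the following two properties.
\begin{itemize}
\item[(a)] After pulling back by $\iota$, there are constants $0<\kappa<\mu$ and a function $\alpha>0$ such that, with $Y=\partial_y-\mu z\partial_z$,
\begin{equation}\label{hor}
AD\psi=\alpha Y\ \text{ on }\cH,\qquad AD\psi\cdot D\psi=-2\kappa\alpha\psi+O(\psi^2).
\end{equation}
\item[(b)] Some point $x_0\in\gamma$ is the only preimage of $\iota(x_0)$.
\end{itemize}
The \emph{exponent} of the horizon is $\beta=\mu/(2\kappa)$.

A \emph{ray} is an orbit of the Hamiltonian $\frac12A\xi\cdot\xi$ on its zero level, with $\xi\ne0$ taken modulo positive factors. The return map of a closed ray acts on a three-dimensional section and preserves the contact plane $\xi\cdot dx=0$. Suppose that $\xi$ is multiplied by $G$ after one turn. The Hamiltonian flow preserves $\xi\cdot dx$ on the zero level. Hence the return map has determinant $1/G$ on the contact plane, and acts by $1/G$ on the quotient.

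\begin{lemma}\label{horizon}
\begin{itemize}
\item[(i)] Suppose that a closed ray has $G>1$ and multipliers $0<\lambda_s<1<\lambda_u$ on the contact plane. Suppose also that, at each point of the ray, its tangent and the eigendirection of $\lambda_s$ have independent projections to $\T$. Then $A$ has a horizon.
\item[(ii)] A horizon persists under $C^9$-small changes of $A$, and varies continuously in $C^3$. If $A$ is $C^k$ in $x$ and a parameter $t$, then $\iota,\mu,\kappa$ are $C^{k-5}$.
\end{itemize}
\end{lemma}

\begin{proof}
(i). We have $\lambda_s=1/(G\lambda_u)<1/G$, so the closed ray has a two-dimensional strong stable manifold. Its tangent vectors in the section contract faster than $G^{-n}$, so they lie in the contact planes. Near the closed ray this manifold is therefore the conormal lift of an immersed characteristic annulus $\{\psi=0\}$. On the annulus $AD\psi=\alpha Y$, where $Y=\partial_y+Z(y,z)\partial_z$ has the exponentially attracting orbit $z=0$.

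Let $\Phi_r$ be the flow of $Y$. Every function $f$ on the annulus has the form $Y\varphi+\text{const}$. Indeed, this is clear for $f(y,0)$, and for $f(y,z)-f(y,0)$ one takes
\[
\varphi=-\int_0^\infty\big[f(\Phi_r(y,z))-f(y+r,0)\big]\,dr .
\]
Multiplying $z$ by $e^\varphi$ adds $Y\varphi$ to $Z/z$. Multiplying $\psi$ by $e^\varphi$ adds $Y\varphi$ to the restriction of $AD\psi\cdot D\psi/(2\alpha\psi)$ to the annulus. So both can be made constant, which is \eqref{hor}. Hamilton's equations then give $\xi=e^{\kappa y}D\psi$ along $\gamma$. Thus $G=e^{\kappa T}$ and $\lambda_s=e^{-\mu T}$, and $0<\kappa<\mu$.

Distinct rays through a point of $\T$ have distinct oriented tangents. Taking the minimal period, the projected curve therefore has finitely many multiple points. We get (b) by shrinking the tube and rescaling $z$ and $\psi$.

(ii). Conversely, the conormal lift of $\cH$ is a piece of the strong stable manifold of a closed ray with multipliers $e^{-\mu T}$, $e^{-\kappa T}$ and $e^{(\mu-\kappa)T}$. The claim follows from the strong stable manifold theorem with parameters \cite{CFL} and the formulas above.
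\end{proof}

Let $A$ move with velocity $\dot A$, and let $\dot\psi$ be the derivative of $\psi$ at a fixed point of $\T$. Differentiating \eqref{hor} gives, on $\cH$,
\[
Y\dot\psi+\kappa\dot\psi=-\mathfrak a,\qquad \mathfrak a=\dot AD\psi\cdot D\psi/(2\alpha).
\]
Since $\dot\psi$ is Lipschitz and $\kappa<\mu$, integration yields
\begin{equation}\label{disp}
\begin{aligned}
\dot\psi(y,0)&=-\int_{-\infty}^0e^{\kappa r}\mathfrak a(y+r,0)\,dr,\\
\dot\psi(y,z)&=\dot\psi(y,0)+\int_0^\infty e^{\kappa r}\big[\mathfrak a(y+r,e^{-\mu r}z)-\mathfrak a(y+r,0)\big]\,dr .
\end{aligned}
\end{equation}

We say that a velocity $(\dot P,\dot V,\dot u)$ \emph{bends} the horizon if $-\dot\cL$ is coercive on $H^1_0$, $\dot\psi>0$ on $\gamma$, and $\dot\psi<0$ on the two edges $z=\pm1$ of $\cH$. By \eqref{disp} and Lemma~\ref{horizon}, this condition is open in $(P,V,u)\in\R^3\times H^\sigma\times H^\sigma$ and $(\dot P,\dot V,\dot u)\in\R^3\times C^1\times C^2$.

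The next construction resembles the locking of periodic orbits in ergodic optimization \cite{YH}. It is the only place where the second condition in \eqref{hyp} is used.

\begin{lemma}\label{bend}
Let $V\in C^\infty$, and let $u$ be a small $C^\infty$ solution with a horizon. There are smooth functions $f^*,w^*$ with $\cL w^*=\cB f^*$ and $\|f^*\|_\infty\le\delta$, such that $(\hat P,f^*,w^*+w')$ bends the horizon whenever $\|w'\|_\sigma\le\delta^{1/4}$.
\end{lemma}

\begin{proof}
Let $0\le\chi\le1$ be a cutoff equal to $1$ near $0$. Let $\chi_0(y)\ge0$ be a bump function supported near $y(x_0)$. For small $\rho$ put
\[
\zeta=\tfrac12\psi^2\chi_0(y)\chi(z/\rho)\chi(\psi/\rho).
\]
By (b) this is a function on $\T$, and it is bounded in $C^2$ uniformly in $\rho$. Define $\dot m$, $w\in H^1_0$ and $f$ by
\[
\dot m=-\dv(mD\zeta),\qquad \dv(mDw+\dot m\,v)=0,\qquad f=g'(m)\dot m-v\cdot Dw .
\]
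Since $\int\dot m=0$, the velocity $(0,f,w)$ changes the density at the rate $\dot m$. Hence $\cL w=\cB f$.

The third derivatives of $\zeta$ cancel in $\dv(mD(v\cdot D\zeta)+\dot m\,v)$. By elliptic $W^{2,p}$ estimates, $w-v\cdot D\zeta$ is bounded in $C^{1,\vartheta}$ uniformly in $\rho$, where we fix $\vartheta\in(\kappa/\mu,1)$. Modulo terms bounded in $C^\vartheta$ we thus have $\dot m=-m\Delta\zeta$ and $\dot v=D^2\zeta\,v$. In particular $f$ and $Dw$ are uniformly bounded.

On $\cH$ we have $D^2\zeta=\chi_0(y)\chi(z/\rho)D\psi\otimes D\psi$ and $(v\cdot D\psi)^2=-mg'(m)|D\psi|^2$. Inserting this in the formula for $A$ gives
\[
\mathfrak a=-\frac{m|D\psi|^4}{2\alpha|P|}\Big(3+\frac{mg''(m)}{g'(m)}\Big)\Big|_{z=0}\,\chi_0(y)\chi(z/\rho)+O_{C^\vartheta}(1).
\]
The coefficient does not vanish, by \eqref{hyp}. Let $(f^*,w^*)$ be $(f,w)$ times a constant independent of $\rho$, chosen so that the coefficient becomes positive and $\|f^*\|_\infty+\|Dw^*\|_\infty\le\delta$.

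For the velocity $(\hat P,f^*,w^*+w')$, the inequalities \eqref{mono} show that $-\dot\cL$ is coercive and that $\dot\psi>0$ on $\gamma$. In \eqref{disp}, the term $\dot\psi(y,0)$ and the contribution of all terms bounded in $C^\vartheta$ are bounded uniformly in $\rho$ and $w'$. At $z=\pm1$ the remaining contribution is at most
\[
-c\int_0^\infty e^{\kappa r}\chi_0(y+r)\big[1-\chi(\pm e^{-\mu r}/\rho)\big]\,dr .
\]
This tends to $-\infty$ as $\rho\to0$, uniformly in $y$.
\end{proof}

\subsection{The obstruction}

\begin{prop}\label{obstruction}
For every integer $\beta_0$ there is $k=k(\beta_0)\ge q$ with the following property. Let $(P(t),V(t),u(t))$ be a $C^k$ curve in $\R^3\times H^k\times H_0^k$, and let $E\ni0$ be a measurable set of density one at $0$. Then the following statements cannot all hold.
\begin{itemize}
\item[(i)] For $t\in E$, $u(t)$ is a non-resonant solution.
\item[(ii)] There are $C,R>0$ such that, for all $t\in E$ and $l\ne0$, the equation $\cL w_l=\cB e_l$ has a solution $w_l\in H^k_0$ with $\|w_l\|_k\le C|l|^R$.
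\item[(iii)] At $t=0$ there is a horizon of exponent less than $\beta_0$, and the velocity of the curve bends it.
\end{itemize}
\end{prop}

\begin{proof}
Suppose that they all hold, and put $j=\beta_0+6$. The constructions below use a number of derivatives that depends only on $j$, and this fixes $k$. The parameter $t$ stays near $0$. We regard the coordinates of the horizon at time $t$ as functions on the fixed tube of time $0$, and $\iota_*$ denotes summation over preimages.

\textbf{Step 1. A singular approximate solution.} Let $L=\dv(AD\,\cdot)$, and let $\mathcal J$ be the Jacobian of $\iota$. We write $\psi^s$ for $(\psi-i0)^s$. For any function $b$,
\[
L(b\psi^s)=s\psi^{s-1}T_sb+\psi^sLb,
\]
where
\[
T_sb=2AD\psi\cdot Db+bL\psi+(s-1)b\,\frac{AD\psi\cdot D\psi}{\psi}.
\]
By \eqref{hor}, on $\cH$ we have $L\psi=\alpha\big(Y\log(\alpha\mathcal J)-\mu-2\kappa\big)$. Choose
\[
s=-\beta+\frac{2\pi i}{\kappa T},\qquad b_0=(\alpha\mathcal J)^{-1/2}e^{2\pi iy/T}.
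\]
Then on $\cH$ we have $T_{s+n}(b_0\varphi)=2\alpha b_0(Y-n\kappa)\varphi$ for every $\varphi$. For $n\ge1$ we have $s+n\ne0$, and the equation $(Y-n\kappa)\varphi=f$ is solved by
\[
\varphi=-\int_0^\infty e^{-n\kappa r}f(y+r,e^{-\mu r}z)\,dr .
\]
So we can determine $b=\sum_{n<2j}b_n(y,z)\psi^n$ recursively in such a way that $L(b\psi^s)$ is $\psi^{s+2j-1}$ times a regular function. It is then $C^{j+1}$ in $(t,x)$.

Put $\phi=\iota_*\big(\chi_1(z)\chi_2(\psi)\,b\,\psi^s\big)$. Here $\chi_1,\chi_2$ are cutoffs equal to $1$ near $0$, chosen so that $\dot\psi<0$ on the support of $\chi_1'\chi_2$. This is possible by (iii). Then
\begin{equation}\label{leak}
\cE:=\cL\phi=\iota_*(b^\sharp\psi^{s-1})+h,
\end{equation}
where $b^\sharp$ is supported in a fixed compact set on which $\dot\psi\le-c$, and $h$ is $C^{j+1}$ in $t$ with values in $L^2$. The rank-one part of $\cL$ contributes only to $h$. Both $\phi$ and $\cE$ are bounded in $H^{-j}$.

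\textbf{Step 2. A test function.} Let $\chi_0\ge0$ be a bump function on $\T$ with small support near $\iota(x_0)$, so that $\dot\psi\ge c$ on its support. The Fourier transform of $(\psi-i0)^s$ is given by
\[
\int e^{i\lambda\psi}(\psi-i0)^s\,d\psi=\frac{2\pi e^{-i\pi s/2}}{\Gamma(-s)}\lambda^{-s-1}\qquad(\lambda>0).
\]
Moreover $b_0\ne0$ and $v\cdot D\psi\ne0$ on $\cH$. Hence, as $\lambda\to+\infty$,
\[
\langle\cB(\chi_0e^{i\lambda\psi}),\phi\rangle=\Theta(t)\lambda^{-s}\big(1+O(\lambda^{-1})\big),
\]
with $\Theta\in C^{j+1}$ and $\Theta\ne0$. Put $f=\Theta^{-1}\lambda^s\,\Pi_{\lambda^2}(\chi_0e^{i\lambda\psi})$. The high modes discarded by $\Pi_{\lambda^2}$ are $O(1/\lambda)$ in $H^{j+1}$, and $\cB1=0$. So, for real $t$,
\begin{equation}\label{one}
\langle\cB f,\phi\rangle=1+O(1/\lambda).
\end{equation}

\textbf{Step 3. Complex values of the parameter.} Let $t=t'+it''$ with $t''>0$. We extend each of $\cL,\cB,\psi,s,\Theta,b^\sharp,h$ by its Taylor polynomial of degree $j$ at $t'$. The extensions are $C^1$, and their $\bar\partial_t$ derivatives are $O(t''^{\,j})$. We define $f(t)$, $\cE(t)$ and $G_N(t)$ by the same formulas as before, using the right side of \eqref{leak} for $\cE$. Set
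\[
F(t)=\langle G_N(t)\cB(t)f(t),\cE(t)\rangle,\qquad N=2^nN_0\asymp\lambda^{2R+4}.
\]

Each of the three conditions in the definition of bending gives one estimate.
\begin{itemize}
\item Since $\operatorname{Im}\langle\cL(t)w,\bar w\rangle\le-ct''\|w\|_1^2$ on $H_0^1$, the operator $G_N(t)$ exists and has norm at most $C/t''$ from $H^{-1}$ to $H^1$.
\item Since $\operatorname{Im}\psi\ge ct''$ on the support of $\chi_0$, and $\operatorname{Re}s<0$, we have $\|f\|_0\le Ce^{-c\lambda t''}$.
\item Since $\operatorname{Im}\psi\le-ct''$ on the support of $b^\sharp$, we have $\|\cE\|_0\le Ct''^{\,-\beta_0-1}$.
\end{itemize}
Estimating the $\bar\partial$ derivatives in the same way, we obtain, uniformly in $\lambda$,
\begin{equation}\label{Fb}
|F|\le Ct''^{\,-\beta_0-2}e^{-c\lambda t''},\qquad
|\bar\partial F|\le C\lambda\,t''^{\,j-\beta_0-3}e^{-c\lambda t''}\le C/\lambda .
\end{equation}

Now let $t\in E$. By (ii) there is $w$ with $\cL w=\cB f$ and $\|w\|_k\le C\lambda^{2R+3}$. By \eqref{gal}, $\|w-G_N\cB f\|_j\le C/\lambda$. Also $\langle w,\cE\rangle=\langle\cB f,\phi\rangle$, because $\cL$ is symmetric. So \eqref{one} gives $F(t)=1+O(1/\lambda)$.

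Put $\eta=N^{-j-9}$, and move from $t$ to $t+i\eta$. By \eqref{nonres} and a Neumann series, $G_N$ changes by $O(\eta N^{j+7})$ as an operator from $H^{-1}$ to $H^j$. The function $f$ changes by $O(\lambda\eta)$ in $L^2$. Integrating by parts $j$ times in the direction of $\psi$, we see that $\cE$ changes by $O(\eta)$ in $H^{-j}$. Therefore
\begin{equation}\label{Fone}
F(t+i\eta)=1+O(1/\lambda)\qquad(t\in E).
\end{equation}

\textbf{Step 4. Subharmonicity.} Let $\Omega$ be the half-disc $\{|t-i\eta|<\rho,\ t''>\eta\}$. Subtracting from $F$ the Cauchy transform of $\bar\partial F$ over $\Omega$ gives a holomorphic function $\tilde F$, continuous on $\bar\Omega$, with $|\tilde F-F|\le C/\lambda$. By \eqref{Fb}, $|1-\tilde F|\le\lambda^M$ on $\bar\Omega$ for large $\lambda$, with $M$ independent of $\rho$.

The harmonic measure of $\Omega$ at $t_*=i\eta+i\rho/2$ has density at most $C/\rho$, and it gives the diameter a fixed mass $\omega_0>0$. The part of the diameter outside $E+i\eta$ has mass $\epsilon_\rho$, where $\epsilon_\rho\to0$ as $\rho\to0$. On the arc we use the first bound in \eqref{Fb}, and the fact that $\log(1/t'')$ is integrable there uniformly in $\eta$. Since $\log|1-\tilde F|$ is subharmonic, \eqref{Fone} gives
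\[
\log|1-\tilde F(t_*)|\le\big(-\omega_0+(M+1)\epsilon_\rho\big)\log\lambda+C_\rho .
\]
Fix $\rho$ so that the bracket is negative, and let $\lambda\to\infty$. The right side tends to $-\infty$. By \eqref{Fb}, the left side tends to $0$. This is a contradiction.
\end{proof}

\section{The existence of horizons}\label{rays}
Let $P_0$ be supersonic. We choose linear coordinates $(y,\theta)\in\R/\Z\times\R^2/\Z^2$ on $\T$, and put $\mathbf n=Dy/|Dy|$. Rational directions are dense, so the coordinates and the ball $\cO\ni P_0$ can be chosen such that
\begin{equation}\label{slab}
|P\cdot\mathbf n|<c_*,\qquad 2(P\cdot\mathbf n)^2\ne g'(1)+g''(1)\qquad(P\in\bar\cO).
\end{equation}
Let $Z(V)$ be the set of $P\in\bar\cO$ that admit a small solution without a horizon.

\begin{prop}\label{exist}
The set $\mathcal V=\{V:\ \|V\|_{k_0}<\delta,\ |Z(V)|<2C_1\delta^a\}$ is open in $H^{k_0}$. It contains smooth potentials arbitrarily close to $0$ in $C^\infty$.
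\end{prop}

These potentials will be $V_1+\epsilon V_2$, where
\[
V_1=\epsilon_0\cos2\pi y,\qquad V_2=\operatorname{Re}\sum_{n=1,2}W_n(y)e^{2\pi i\theta_n}.
\]
We first fix $\epsilon_0\neq0$, as small as we like, and then let $\epsilon\to0^+$.

\subsection{The one-dimensional game and its perturbation}
On functions of $y$ alone the equation is elliptic, by \eqref{slab}. So $(E)_{P,V_1}$ has a small smooth solution $u_1(y)$, which is the solution studied in \cite{GNP,CQTS}. Its current $j=m\,v\cdot\mathbf n=P\cdot\mathbf n+O(\epsilon_0)$ is constant, and so is $h(m)+V_1$. Put
\[
\Sigma(m)=mh'(m)=-mg'(m)-j^2/m^2 .
\]
By \eqref{slab}, $\Sigma>0$ and $\Sigma'\neq0$ near $m=1$. We choose the sign of $\epsilon_0$ so that $\Sigma(m(y))$ attains its maximum $\Sigma_*$ at $y=0$. This maximum is unique and nondegenerate.

Write covectors as $\eta\,dy+J\cdot d\theta$. One branch of the characteristic set has the form
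\[
\eta=S(y,\theta,J)=b\cdot J+\sqrt Q,
\]
with $Q$ quadratic in $J$. On this branch $y$ increases along rays. With $y$ as time, the rays solve $d\theta/dy=-\partial_JS$ and $dJ/dy=\partial_\theta S$. We give these functions the subscript $0$ at the solution $u_1$. Solving the quadratic equation, we find
\begin{equation}\label{Q0}
Q_0(y,J)=\frac{-mg'(m)}{|Dy|^2\,\Sigma(m)^2}\Big((P\cdot\xi_J)^2-\Sigma(m)|\xi_J|^2\Big),
\end{equation}
where $\xi_J$ is the component of $J\cdot d\theta$ orthogonal to $\mathbf n$.

Since $P$ is supersonic, the form $Q_0(0,\cdot)$ is indefinite. Let $J_*$ be a unit null vector of it, and put $\omega=\partial_JQ_0(0,J_*)$. Then $\omega\ne0$ and $\omega\cdot J_*=0$. Moreover $Q_0(y,J_*)>0$ for $y\notin\Z$, and
\[
Q_0(y,J_*)=\mu_0^2y^2+O(y^3),\qquad\mu_0>0 .
\]
When $P$ is rotated around $\mathbf n$, the number $\Sigma_*$ is unchanged and $\xi_{J_*}$ rotates with $P$. Hence $\omega$ has irrational slope for almost every $P$.

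Suppose now that $u_1$ is non-resonant. On functions $w(y)e^{2\pi i\theta_n}$, the operator $\cL$ is an injective, self-adjoint, elliptic ordinary differential operator. So $\cL\dot u=\cB V_2$ has a smooth solution $\dot u$.

Let $u$ be any small solution for $V_1+\epsilon V_2$. By Lemma~\ref{stab} and Taylor's formula, $\|\cL(u-u_1-\epsilon\dot u)\|_{-1}\le C\epsilon^{16/9}$. Then \eqref{basic} with $N^\tau=\epsilon^{-1/10}$ gives $\|u-u_1-\epsilon\dot u\|_\sigma\le C\epsilon^{3/2}$. Consequently, in $C^3$ and uniformly over all small solutions,
\[
b=b_0+\epsilon b_1+O(\epsilon^{3/2}),\qquad Q=Q_0+\epsilon Q_1+O(\epsilon^{3/2}).
\]
The terms $b_1$ and $Q_1$ contain only the modes $e^{\pm2\pi i\theta_n}$.

Let $\chi(\theta)$ solve $\omega\cdot\nabla\chi=-Q_1(0,\theta,J_*)$. Define
\[
\tilde Q=Q_1(y,\theta,J_*)+\partial_JQ_0(y,J_*)\cdot\nabla\chi,\qquad
\cS_1=b_1\cdot J_*+b_0\cdot\nabla\chi+\frac{\tilde Q}{2\sqrt{Q_0(y,J_*)}} .
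\]
Since $\tilde Q$ vanishes at $y=0$, the function $\cS_1$ is bounded, together with its $\theta$-derivatives. The Melnikov potential is
\[
\cM(\theta)=\int_0^1\cS_1\Big(y,\ \theta-\int_{1/2}^y\partial_JS_0(y',J_*)\,dy'\Big)\,dy=\operatorname{Re}\sum_{n=1,2}M_ne^{2\pi i\theta_n}.
\]
We denote by $\cM^+$ the same integral taken over $(0,\frac12)$.

\begin{lemma}\label{mel}
There are $W_1,W_2\in C^\infty$ such that $M_1M_2\neq0$ for almost every $P\in\cO$ at which $u_1$ is non-resonant.
\end{lemma}

\begin{proof}
Fix such a $P$, with $\omega$ of irrational slope. Then $M_n$ is a continuous complex-linear functional of $W_n$. We show that it is not zero.

Take $\dot m=\varphi(y)e^{2\pi i\theta_n}$, with $\varphi\in C_c^\infty(0,y_0)$, $|\varphi|\le1$ and $y_0$ small. As in Lemma~\ref{bend}, solve $\dv(mDw+\dot m\,v)=0$ and put $W_ne^{2\pi i\theta_n}=g'(m)\dot m-v\cdot Dw$. The equation for $w$ is an ordinary differential equation in $y$. It shows that $Dw+\dot m\,(v\cdot\mathbf n)\mathbf n/m$ is bounded in the Lipschitz norm, uniformly in $\varphi$.

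Up to Lipschitz terms we are therefore varying $m$ at fixed $j$ in \eqref{Q0}. This gives
\[
\cS_1=\frac{\dot m\,\partial_mQ_0(y,J_*)}{2\sqrt{Q_0(y,J_*)}}+O(1).
\]
Here $\partial_mQ_0(0,J_*)\ne0$, because $\Sigma'\ne0$. Also $Q_0(y,J_*)^{-1/2}$ is not integrable at $0$. So $M_n$ is unbounded as $\varphi$ varies, and the functional is not zero.

Now choose $W_n=\sum_{l\in\Z}t_{n,l}e^{-|l|}e^{2\pi ily}$, with the $t_{n,l}$ independent and uniform in $[0,1]$. For each such $P$ we have $M_1M_2\ne0$ almost surely. Fubini's theorem finishes the proof.
\end{proof}

\subsection{The return map}
Fix $P$ such that $u_1$ is non-resonant, $\omega$ has irrational slope and $M_1M_2\ne0$. Substitute
\[
J=J_*+\epsilon\nabla\chi(\theta)+\epsilon I .
\]
On the section $y=\pm\frac12$ we also use the variable $\hat I=I-\nabla\cM^+(\theta)$. All errors below refer to $\epsilon\to0$, and they are uniform over the small solutions.

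\begin{lemma}\label{sep}
Let the data $(\theta,\hat I)$ at $y=-\frac12$ range over a compact set on which $\sh^+:=\omega\cdot(\hat I+\nabla\cM(\theta))$ is positive. For small $\epsilon$ the ray reaches $y=\frac12$, and the new value of $\hat I$ is
\begin{equation}\label{kick}
\hat I+\nabla\cM(\theta)+o(1)\qquad\text{in }C^1 .
\end{equation}
The differential of $\theta(y)$ with respect to the data is, uniformly in $y$,
\begin{equation}\label{shear}
d\theta(y)=d\theta+\Lambda(y)\,\frac{\omega\,d\sh^+}{2\mu_0\sh^+}+o(1),
\end{equation}
where $0\le\Lambda\le1$ and $\Lambda(\frac12)=1$.
\end{lemma}

\begin{proof}
In the variables $(\theta,I)$ the Hamiltonian is $\cS=S/\epsilon$. Put
\[
\varrho=\sqrt{y^2+\epsilon},\qquad \bar Q=Q_0(y,J_*+\epsilon I),\qquad \cS_0=\epsilon^{-1}S_0(y,J_*+\epsilon I).
\]
Fix a small $y_0>0$. We consider bounded $I$, and require $\omega\cdot I\ge c>0$ when $|y|\le y_0$. Then $\bar Q\asymp\varrho^2$. Also $Q=\bar Q+\epsilon\tilde Q+O(\epsilon^{3/2})$, with $\tilde Q=O(|y|)$. Expanding the square root gives
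\[
\cS=\cS_0(y,I)+\cS_1(y,\theta)+O(\sqrt\epsilon/\varrho),\qquad
\partial_I^2\cS_0=-\frac{\epsilon\,\omega\otimes\omega}{4\bar Q^{3/2}}+O(\sqrt\epsilon/\varrho).
\]
The first expansion may be differentiated twice in $(\theta,I)$.

The errors have integral $O(\sqrt\epsilon\,|\log\epsilon|)$ in $y$, and $\int\epsilon\varrho^{-3}dy$ is bounded. So the Hessian of $\cS$ in $(\theta,I)$ is bounded in $L^1(dy)$. By Gronwall's inequality, the solutions have bounded derivatives with respect to the data.

On $|y|\ge y_0$ the equations converge in $C^1$ to
\[
d\theta/dy=-\partial_JS_0(y,J_*),\qquad dI/dy=\partial_\theta\cS_1 .
\]
On $|y|\le y_0$, both $I$ and its differential change by $O(y_0)+o(1)$. Hence on that interval
\[
I=\hat I+\nabla\cM(\theta)+O(y_0)+o(1)\qquad\text{in }C^1 .
\]
By continuity in $y$, this also shows that the requirement $\omega\cdot I\ge c$ remains satisfied. On $[y_0,\frac12]$, the variable $I$ gains $\nabla\cM^+(\theta(\frac12))+O(y_0)+o(1)$. Letting $\epsilon\to0$ and then $y_0\to0$ proves \eqref{kick}.

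The kernel $\epsilon/(4\bar Q^{3/2})$ is positive and concentrates at $y=0$. Its integral is asymptotic to
\[
\int_\R\frac{\epsilon\,dy}{4(\mu_0^2y^2+\epsilon\sh^+)^{3/2}}=\frac1{2\mu_0\sh^+}.
\]
The variational equation for $\theta$ now gives \eqref{shear}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{exist}]
We first show that, for $P$ as above and small $\epsilon$, every small solution has a horizon. We write $\partial_\omega=\omega\cdot\nabla$.

\textbf{Step 1. The map.} Normalize covectors on the section by $J_*\cdot\hat I=0$, and use the coordinates $\theta$ and $\sh=\omega\cdot\hat I$. By \eqref{kick}, the normalization is restored after one passage by dividing $J$ by
\begin{equation}\label{gain}
1+\epsilon J_*\cdot\nabla\cM(\theta)+o(\epsilon).
\end{equation}
Since $\omega\cdot J_*=0$, this division changes $\omega\cdot\hat I$ only by $O(\epsilon)$ in $C^1$. So the return map $\Phi$ sends $\sh$ to $\sh^++o(1)$, where $\sh^+=\sh+\partial_\omega\cM(\theta)$.

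A vector in the contact plane $J\cdot d\theta=0$ has the form $(\st(\omega+O(\epsilon)),\dot\sh)$. In the coordinates $(\st,\dot\sh)$, Lemma~\ref{sep} gives
\begin{equation}\label{matrix}
d\Phi=\begin{pmatrix}1+a_1a_2&a_1\\a_2&1\end{pmatrix}+o(1),\qquad a_1=\frac1{2\mu_0\sh^+},\quad a_2=\partial_\omega^2\cM(\theta).
\end{equation}

Since $M_1M_2\ne0$, the function $\cM$ has a nondegenerate minimum. Near it there is a point $\theta_*$ at which $\nabla\cM$ is a small positive multiple of $J_*$. Then $\partial_\omega\cM(\theta_*)=0$. On a small closed disc $\mathcal D$ around $\theta_*$ we have
\[
\partial_\omega^2\cM>0,\qquad J_*\cdot\nabla\cM>0 .
\]

Let $\theta\in\mathcal D$, and let $\sh^+$ lie in a compact subset of $(0,\infty)$. The matrix \eqref{matrix} maps the quadrant $\st,\dot\sh\ge0$ strictly into itself and expands it. Its inverse does the same to the quadrant $\st\ge0\ge\dot\sh$. By \eqref{gain}, $d\Phi$ contracts the quotient by the contact plane. Hence every compact invariant set in this region is hyperbolic.

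\textbf{Step 2. An invariant set.} Choose $\sh_1>0$ so small that $\partial_\omega\cM$ takes both values $\pm3\sh_1$ on the diameter of $\mathcal D$ parallel to $\omega$. The linear flow in the direction $\omega$ is minimal. So there is a length $L$ with the following property: every curve in $\R^2/\Z^2$ of length at least $L$, whose direction stays close enough to $\omega$, contains an arc in $\mathcal D$ on which $\partial_\omega\cM$ runs from $-2\sh_1$ to $2\sh_1$. Choose $\sh_0\in(0,\sh_1)$ with $|\omega|\log(\sh_1/\sh_0)>4\mu_0L$.

Call an arc in $\mathcal D\times[\sh_0,\sh_1]$ \emph{long} if its tangents lie in the quadrant $\st,\dot\sh\ge0$ of the contact plane, and $\partial_\omega\cM$ runs from $-2\sh_1$ to $2\sh_1$ along it. There are long arcs on which $\sh$ is constant.

On a long arc, $\sh^+$ runs from a negative value to a value above $2\sh_1$. So $\Phi$ maps some subarc onto a curve along which $\sh$ runs from $\sh_0$ to $\sh_1$. By \eqref{matrix}, the tangents of this curve lie in the same quadrant and satisfy $\st\ge(1-o(1))\,\dot\sh/(2\mu_0\sh)$. Its projection to $\R^2/\Z^2$ therefore has length at least $L$, and the curve contains a long arc.

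By iteration and compactness, some forward orbit stays in $\mathcal D\times[\sh_0,\sh_1]$. Its limit set is a nonempty compact hyperbolic set. By the Anosov closing lemma \cite[Theorem 6.4.15]{KH}, every neighbourhood of this set contains a periodic orbit.

\textbf{Step 3. The horizon.} The corresponding closed ray has $G>1$, by \eqref{gain}. By Step 1, its multipliers on the contact plane satisfy $0<\lambda_s<1<\lambda_u$.

At each crossing of the section, the eigendirection of $\lambda_s$ lies in a fixed closed subcone of $\{\st>0>\dot\sh\}$. For a unit vector in this direction, the values of $\st$ at both ends of a passage are thus at least some $c>0$. By \eqref{shear}, the $\theta$-component of the vector at any intermediate $y$ is a convex combination of its two end values, up to $o(1)$. So it never vanishes. Lemma~\ref{horizon} now gives a horizon.

\textbf{Step 4. The measure.} By Proposition~\ref{good} and Lemma~\ref{mel}, every $P$ outside a set of measure $C_1\delta^a$ lies outside $Z(V_1+\epsilon V_2)$ for all small $\epsilon$. Fatou's lemma gives $V_1+\epsilon V_2\in\mathcal V$ for small $\epsilon$.

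By Lemma~\ref{horizon}(ii) and compactness, the set of pairs $(P,V)$ with $P\in Z(V)$ is closed. So $|Z(V)|$ is upper semicontinuous in $V$, and $\mathcal V$ is open.
\end{proof}

\section{The non-existence with vanishing potential}\label{final}

\subsection{$d=3$}
We prove Theorem~\ref{main} on any flat three-torus, with $\cO$ as in \eqref{slab}. By Proposition~\ref{exist}, for a large $r$ there is a nonempty set $\mathcal W\subset\mathcal U\cap\mathcal V$ that consists of all the smooth functions in an open ball of $H^{r-4}$. We take
\[
r>\max\{k_0+4,\ 4\sigma+8,\ 4\nu(q)+2\}.
\]

A \emph{block of order $n$} is the family of potentials $n^{-r}\sum_{0<|l|\le n}\xi_le_l$, with $\xi_l\in[-1,1]$. As $n\to\infty$ its members tend to $0$ in $H^{r-4}$, and their $H^\sigma$ norms are at most $n^{-3r/4}$. Blocks will provide the parameters needed to bend a horizon.

We say that $(P,V)$ is \emph{$n$-prepared} if there are $f=\sum_{0<|l|\le n}f_le_l$ and $w^*\in H_0^q$, with rational $f_l$, $\|f\|_0\le1$ and $\|w^*\|_q\le n$, such that every small solution for $(P,V)$ has these two properties:
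\begin{itemize}
\item $\|\cL w^*-\cB f\|_{-1}<n^{-r/2}$;
\item there is a horizon of exponent less than $n$ that is bent by $(\hat P,f,w^*+w')$ for all $\|w'\|_\sigma\le\delta^{1/4}$.
\end{itemize}
This is an open condition on $(P,V)\in\R^3\times H^\sigma$. Indeed, the small solutions form a compact set in $H^\sigma$, and the functions $w'$ form a compact set in $C^2$.

\begin{lemma}\label{prepare}
Let $V\in C^\infty$. Suppose that $(P,V)$ has a non-resonant $C^\infty$ solution with a horizon. Then, for all large $n$, every $(P,V')$ with $\|V'-V\|_\sigma\le n^{-3r/4}$ is $n$-prepared.
\end{lemma}

\begin{proof}
Take $f^*,w^*$ from Lemma~\ref{bend}, and take $f$ rational with $\|f-\Pi_nf^*\|_\sigma\le n^{-r}$. The mean of $f^*$ affects neither $\cB f^*$ nor $\dot A$, and its high modes decay faster than any power of $n$. By Lemma~\ref{stab}, every small solution for $(P,V')$ is within $Cn^{-2r/3}$ of the given one in $H^\sigma$. This gives the first property. The second holds because bending is an open condition.
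\end{proof}

A \emph{family} is a set of potentials $V_\xi\in\mathcal W$ obtained by adding to a fixed smooth function finitely many blocks, of orders $n_i$, with independent coefficients. The parameter $\xi$ ranges over a cube. We measure sets of pairs $(P,\xi)$ by Lebesgue measure times the uniform probability. We require $\sum_iC_2/n_i<\delta$, where $C_2$ is a constant that depends only on $\T$ and is fixed in the next proof.

\begin{lemma}\label{kill}
Let $V_\xi$ be a family. Let $\cA$ be a compact set of pairs $(P,\xi)$ such that each $(P,V_\xi)$ is $n_i$-prepared for some $i$. Then there are $W$ arbitrarily small in $C^\infty$ such that the set of $(P,\xi)\in\cA$ for which $(P,V_\xi+W)$ has a small $C^\infty$ solution has measure at most $C_1\delta^a+2\delta$.
\end{lemma}

\begin{proof}
Let $k=k(\max n_i)$ be given by Proposition~\ref{obstruction}, and let $K=K(k)$. We keep $W$ in a neighbourhood of $0$ in $H^{k_0}$ in which the points of $\cA$ remain prepared. For $B\in\mathbb N$, let $\mathfrak m_B(W)$ be the measure of the set of $(P,\xi)\in\cA$ for which $(P,V_\xi+W)$ has a small solution with $\|u\|_K\le B$.

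This last condition is closed in $(P,\xi,W)$, so $\mathfrak m_B$ is upper semicontinuous. By Baire's theorem, it suffices to show that for each $B$ the open set $\{\mathfrak m_B<C_1\delta^a+2\delta\}$ is dense among the smooth $W$.

Suppose that it is not. Then $\mathfrak m_B\ge C_1\delta^a+2\delta$ at all smooth points of a ball of $H^R$, for some $R\ge\max\{K,k_0\}$. By semicontinuity this holds on the whole ball. The ball contains a Hilbert cube
\[
W=W_0+\rho\sum_{l\ne0}|l|^{-R-2}\xi'_le_l,\qquad \xi_l'\in[-1,1],
\]
which we equip with the product probability. Let $E$ be the set of $(P,\xi,\xi')$, with $(P,\xi)\in\cA$, that admit a good solution with $\|u\|_K\le B$. By Proposition~\ref{good}, $E$ has measure at least $2\delta$.

\textbf{Step 1. Derivatives along the coordinates.} We apply Lemma~\ref{diff} to $E$ on the coordinate lines.
\begin{itemize}
\item For $\xi'_l$ we use the regularity $k$ and $\eta=c\delta|l|^{-4}$. For small $c$, the total measure lost is less than $\delta$.
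\item For the $O(n_i^3)$ coordinates of the $i$-th block we use the regularity $q$ and $\eta=n_i^{-4}$. The measure lost is at most $C_2/n_i$. Since $K(q)\le k_0$, the constants here do not depend on $B$ or on $n_i$.
\end{itemize}
A set $E'\subset E$ of positive measure remains. At each of its points, the equation $\cL w_l=\cB e_l$ has a solution for every $l\ne0$, which is unique in $H^q_0$. Uniformly on $E'$,
\begin{equation}\label{wl}
\|w_l\|_k\le C|l|^{R+2+4\nu(k)},\qquad \|w_l\|_q\le C_\delta\,n_i^{\,r+4\nu(q)}\ \text{ if }|l|\le n_i .
\end{equation}

\textbf{Step 2. Choice of a point.} For each rational $f$ of degree at most $\max n_i$, consider the lines in parameter space along which $(P,V)$ moves with velocity $(\hat P,f)$ and only the largest block varies. We apply Lemma~\ref{diff} to $E'$ on these lines. By the theorems of Lebesgue and Fubini, almost every point of $E'$ has the following property for all such $f$. On its line, it is a density point of a subset of $E'$ that contains it and on which $u$ coincides with a $C^k$ curve in $H^k_0$.

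Fix such a point. It is $n$-prepared for some $n=n_i$. Let $f$ and $w^*$ be the corresponding functions.

\textbf{Step 3. The contradiction.} Put $w=\sum f_lw_l$. By \eqref{wl} and the choice of $r$, $\|w-w^*\|_q\le C_\delta n^{2r}$. Also $\|\cL(w-w^*)\|_{-1}<n^{-r/2}$. Apply \eqref{basic} with $K=q=10\tau$ and $N^\tau=n^{r/4}$:
\[
\|w-w^*\|_\sigma\le C_\delta\,n^{r/4}\big(n^{-r/2}+n^{-5r/2}n^{2r}\big)\le\delta^{1/3}.
\]
Here we used that $n$ exceeds a bound depending only on $\delta$ and $r$, which we require of all blocks.

Since $\cL$ is injective, the derivative of $u$ in the direction $(\hat P,f)$ is $w_0+w$, where $w_0$ is the function in the definition of a good solution. This derivative differs from $w^*$ by at most $2\delta^{1/3}\le\delta^{1/4}$ in $H^\sigma$. So the velocity of the curve bends a horizon of exponent less than $n$. Together with the first bound in \eqref{wl}, this contradicts Proposition~\ref{obstruction}.
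\end{proof}

\begin{proof}[Proof of Theorem~\ref{main} for $d=3$]
We start from one potential in $\mathcal W$, with no blocks and $\cA=\emptyset$, and repeat the following step.

Add to the family a small $W$ given by Lemma~\ref{kill}. The family stays in $\mathcal W$, and the points of $\cA$ stay prepared. Let $\mathcal X$ be the set of $(P,\xi)$ that admit a small $C^\infty$ solution. If $\mathcal X$ has measure at most $4C_1\delta^a+4\delta$, we stop.

Otherwise, we discard from $\mathcal X$ the points of $\cA$, the points with a solution that is not good, and the points with a solution that has no horizon. By Lemma~\ref{kill} and Propositions~\ref{good} and~\ref{exist}, a set of measure greater than $2\delta$ remains. Lemma~\ref{prepare} applies at each of its points.

So, for large $n$, there is a compact set $\cA'$, disjoint from $\cA$ and of measure greater than $\delta$, whose points are $n$-prepared after adding any member of a block of order $n$. For large $n$ the enlarged family still lies in $\mathcal W$ and satisfies the requirements on the orders, and the points of $\cA$ stay prepared. We add this block, and replace $\cA$ by the product of $\cA\cup\cA'$ with the new cube.

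Each repetition increases the measure of $\cA$ by $\delta$, so the process stops. By Fubini's theorem there is then $V\in\mathcal W$ for which the momenta with a small $C^\infty$ solution have measure at most $4C_1\delta^a+4\delta$.

The sets of momenta with a small $C^k$ solution decrease with $k$. Outside a set of measure $C_1\delta^a$ the small solution is unique, so a momentum that lies in all these sets has a small $C^\infty$ solution. For large $k$ the measure in the theorem is therefore at most $5C_1\delta^a+5\delta$.
\end{proof}

\subsection{$d\ge3$}

\begin{proof}[Proof of Theorem~\ref{main} for $d>3$]
Choose a rational three-dimensional subspace of $\R^d$, with orthogonal projection $\pi$, such that $|\pi P_0|>c_*$. Functions on $\T^d$ that are invariant under $\ker\pi$ are the functions on the flat three-torus $\pi(\R^d)/\pi(\Z^d)$.

Take the potential $V$ that we have constructed on this torus for $\pi P_0$, small enough for Proposition~\ref{good} to apply in dimension $d$. We may assume that $k_0(d)\ge k_0(3)$. By that proposition and Lemma~\ref{stab}, for $P$ outside a set of measure $C\delta^a$ there is at most one small solution. By uniqueness it is invariant under $\ker\pi$. It then solves the three-dimensional system with momentum $\pi P$, after $\bar H$ is changed by a constant. The three-dimensional case and Fubini's theorem give the result.
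\end{proof}

\begin{proof}[Proof of Theorem~\ref{second}]
Cover the supersonic region by countably many neighbourhoods $\cO_i$ from Theorem~\ref{main}. List the pairs $(i,\delta)$, with $1/\delta\in\mathbb N$ and $\delta<\delta_0(\cO_i)$, in a sequence in which each pair occurs infinitely often. For the $n$-th pair, take $V_n\in\mathcal U_n$ from Theorem~\ref{main} with $\|V_n\|_n\le1/n$.

Suppose that $P\in\cO_i$ admits $C^\infty$ solutions $u_n\to0$ in $H^{k_0}$. Fix $\delta$, and consider the subsequence that corresponds to $(i,\delta)$. Then $P$ lies in all but finitely many of the corresponding sets of Theorem~\ref{main}. By Fatou's lemma, such $P$ lie in a set of measure at most $C\delta^a$. Since $\delta$ can be taken arbitrarily small, they form a null set.
\end{proof}

\end{document}
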